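# File Updates and Synchronization Under Cut, Copy and Paste

Claude

*Autonomous unpublished manuscript*

**Abstract**—A data-centre holds an old copy of a file that a client has since edited. The edits are $k\ge1$ arbitrary operations of a text editor: typing ($m$ symbols in all), and deleting, moving, copying or reversing blocks of any length. No record of the edits is kept. For old and new files of length at most $n$ over an alphabet of size $2\le q\le n$, we show that $\Theta(\min\{k\log n+m\log q,\ n\log q\})$ bits are necessary in the worst case and suffice with polynomial-time computation. If the client still has the old file, our scheme is one-way, deterministic and zero-error. If it does not, we give an interactive protocol with shared randomness that meets the bound in expectation and errs with probability at most $1/n$. Neither scheme needs to know $k$ or $m$. Both are optimal up to a constant factor, whereas the earlier efficient schemes for edits that include copying have an extra logarithmic factor in their guarantees.

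## I. Introduction

Backup services and version-control systems spend much of their bandwidth on files that differ little from files they already hold. Wang, Cadambe, Jaggi, Schwartz and Médard [1] asked for update schemes that are both computationally efficient and information-theoretically optimal. They gave a nearly optimal one for a small fraction of single-symbol insertions and deletions. They also pointed out that users cut, paste and crop whole blocks, and that modelling these operations could lead to better compression.

The possible gain is large, since one paste can account for half of the symbols of a file. The difficulty is computational. A user can paste a block, edit the copy, paste part of the result elsewhere and delete the original. After many such steps the two files have no alignment for a dynamic program to find, and the versions that would explain the new file no longer exist.

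### A. Our work/contributions

Let the new file $\mathbf Y$ arise from the old file $\mathbf X$ by $k\ge 1$ block operations that type $m$ symbols in total. Assume $|\mathbf X|,|\mathbf Y|\le n$ and $2\le q\le n$, and put
$$\Phi=\min\{k\log n+m\log q,\ n\log q\}.$$
Counting shows that $\Omega(\Phi)$ bits are needed in the worst case (Theorem 1). We match this in polynomial time in two settings.

- **File update** (Theorem 8). A client that has both files sends one message of $O(\Phi)$ bits. The scheme is deterministic and never errs.
- **File synchronization** (Theorem 10). A client that has only $\mathbf Y$ exchanges an expected $O(\Phi)$ bits with the data-centre, using shared randomness. The error probability is at most $1/n$.

So a client that has kept neither its edit log nor the old file loses only a constant factor.

The update scheme teaches the decoder the substrings of $\mathbf Y$ that are absent from $\mathbf X$, at $O(\log n)$ increasing length scales. One pointer per edit per scale would cost $k\log^2n$ bits. We show that $O(k)$ pointers into $\mathbf X$ serve all scales together, and that the remaining information costs $O(1)$ amortized bits per edit per scale (for $m=0$).

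Synchronization rests on a further property of this encoder. When it is run with only part of the side-information and its output is too long, it lists substrings of $\mathbf Y$ of which a constant fraction belong to the missing part. The client samples one of them and asks the data-centre about it. We show that a question costs $O(\log n)$ bits and that an expected $O(k)$ questions suffice.

We do not optimize the constants, the polynomial running times or the number of rounds, which can be proportional to the number of bits. For a small constant fraction of single-symbol edits, the scheme of [1] remains better than ours.

### B. Related work

Table 1 summarizes the closest results.

| Ref | Client has | Messages | Edits | Communication |
|---|---|---|---|---|
| [1] | $\mathbf X,\mathbf Y$ | one | single symbols | near-optimal rate for few edits |
| [2] | $\mathbf Y$ | one | single bits | $O(k\log(n/k))$ bits |
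| [3] | $\mathbf Y$ | one | symbols, block moves | $O(k\log(n/k)\log n)$ bits |
| [4] | $\mathbf Y$ | many | Lempel–Ziv distance $k$ | $O(k\log^2n)$ bits |
| [5], [6] | $\mathbf X,\mathbf Y$ | one | our model | $\Omega(k\log n)$ *phrases* on some inputs |
| This work | $\mathbf X,\mathbf Y$ | one | our model | $O(\Phi)$ bits |
| This work | $\mathbf Y$ | many | our model | $O(\Phi)$ expected bits |

**Table 1:** Polynomial-time schemes. Here $k$ counts the edits allowed in the given row.

There are two relevant lines of work. The first is delta encoding and document exchange. Standard delta encoders parse $\mathbf Y$ into phrases copied from earlier text [5], [6]. Such parsings can be a logarithmic factor larger than other copy-based descriptions [7], [8], and Fact 2 shows this in our model. The protocols of [3], [4] send hashes of logarithmic length at each of logarithmically many scales. Haeupler [2] removed that overhead for single-symbol edits.

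The second is the compression of repetitive strings without side-information. Our *seams* are a variant of the string attractors of Kempa and Prezza [9]. They are taken relative to an old file, and they may lie in versions that were deleted. When $\mathbf X$ is empty, Theorem 8 specializes to $O(\gamma\log n)$ bits for a string with an attractor of size $\gamma$, a bound asked about in [10], [11]. Our subject is the case in which $\mathbf X$ is an arbitrary, possibly incompressible file that the client may not even have.

We borrow two tools. Our markers adapt the string synchronizing sets of [12]. Lemma 9 combines the backtracking search of [13] with the posterior-median rule of [14].

## II. Model

### A. Notational Convention

Files are words over an alphabet $\mathcal A$ of size $q$, and $\mathbf Y$ is non-empty. We write $z[i,j]$ for the symbols of $z$ in positions $i$ to $j$, and call such a word a *factor* of $z$. For a file $\mathbf Z$, let $\hat{\mathbf Z}$ be $\mathbf Z$ padded on both sides with infinitely many copies of a blank $\diamond\notin\mathcal A$. Logarithms are to base 2 unless marked otherwise. All implied constants are absolute.

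### B. Edit Process

A *$(k,m)$-process* turns $\mathbf X$ into $\mathbf Y$ by at most $k$ of the following operations, chosen adversarially.

- *Type:* insert any word. The typed words have total length at most $m$.
- *Delete*, *move* or *reverse* any block.
- *Paste:* insert one or more consecutive copies of a block of the current version or of any earlier one.

Intermediate versions may have any length. We use the process only through the following notions.

**Definition 1 (Reference).** A *reference* $\mathcal O$ is the set of factors of a finite list of words that contains every symbol of $\mathcal A\cup\{\diamond\}$. Its *size* is the total length of the list. Words in $\mathcal O$ are *old*, and all others are *new*. The reference $\mathcal O_{\mathbf X}$ is generated by $\mathbf X$, its reversal, the blank, and all words over $\mathcal A$ of length $\lfloor\log_qn\rfloor$.

**Definition 2 (Seam).** A *seam* is a word $s$ over $\mathcal A\cup\{\diamond\}$ indexed by $\mathbb Z$. It *hits* $w$ if $w=s[i,j]$ for some $i\le0\le j$. The *seam number* $\kappa(\mathbf Y|\mathbf X)$ is the least number of seams that hit all factors of $\hat{\mathbf Y}$ outside $\mathcal O_{\mathbf X}$.

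We always have $1\le\kappa\le n+2$, as one sees by centring $\hat{\mathbf Y}$ at each symbol of $\diamond\mathbf Y\diamond$.

**Fact 1.** If $\mathbf Y$ arises from $\mathbf X$ by a $(k,m)$-process with $k\ge1$, then $\kappa(\mathbf Y|\mathbf X)\log n=O(k\log n+m\log q)$.

The proof is in Appendix A. Seams appear only in the analysis, and our algorithms never compute them.

### C. Communication Model

Both parties know $n$ and $\mathcal A$. The data-centre has $\mathbf X$ and must output $\mathbf Y$. In *file update*, the client has $\mathbf X$ and $\mathbf Y$ and sends one message. In *file synchronization*, the client has only $\mathbf Y$, the parties share random bits, and we count the bits sent in both directions.

## III. Lower Bound

**Theorem 1.** Let $n$ be sufficiently large, $2\le q\le n$, $k\ge1$ and $m\ge0$. In either model, a protocol that errs with probability at most $1/3$ on each pair related by a $(k,m)$-process uses an expected $\Omega(\Phi)$ bits on some such pair.

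*Proof:* Let $b=\lceil\log_qn\rceil$, and let $\mathbf X$ consist of the first $\lfloor n/2\rfloor$ symbols of a de Bruijn word of order $b$. It has at least $n/4$ distinct factors of length $b$. Appending $k'=\min\{k,\lfloor n/(2b)\rfloor\}$ of them gives at least $(n/4)^{k'}$ files. Alternatively, typing once into an empty file gives $q^{\min\{m,n\}}$ files.

The larger family has $2^{\Omega(\Phi)}$ members. Draw $\mathbf Y$ uniformly from it. By Fano's inequality the transcript has entropy $\Omega(\Phi)$ given the shared randomness, and its expected length is at least this entropy. ∎

Ordinary delta encoding, with $\Theta(\log n)$ bits per phrase, does not attain this bound.

**Fact 2.** Let $J=2^L$, $n=J(J+1)$ and $q=2J$. Some files $\mathbf X,\mathbf Y$ related by a $(3J,J)$-process have the following property. Every parsing of $\mathbf Y$ into single symbols and words with an earlier occurrence in $\mathbf{XY}$ has at least $JL/2$ phrases.

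Separations of this kind are known [7], [8]. Appendix B gives a short proof for completeness.

## IV. Algorithm and Performance: File Update

In this section both parties know a reference $\mathcal O$, and a number $N$ that bounds both its size and $|\mathbf Y|+2$. Let $\mathcal N(M)$ be the set of new factors of $\hat{\mathbf Y}$ of length $M$. An extension of a new word is new, so $\mathcal N(M)$ determines all shorter new factors.

### A. Algorithm

**Step 1 (Windows).** The *interior* of a word is obtained by removing its first and last symbols. A word is *thin* if it is new and its interior is old. A *window* is a concatenation $u^-uu^+$ of three thin words. Its *joints* are their six end positions. Every new factor of a window contains a joint.

The encoder repeats the following while some thin factor $u$ of $\hat{\mathbf Y}$ is not a factor of a window already sent. It fixes an occurrence of $u$. It takes the shortest new word $u^-$ ending just before this occurrence and the shortest new word $u^+$ starting just after it. It sends $u^-uu^+$ as six symbols and three pointers into the reference, in $O(\log N)$ bits.

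Afterwards the following holds.

> **(W)** If an old word $w$ is a factor of a new factor $V$ of $\hat{\mathbf Y}$, then $w$ occurs in a window, entirely within distance $|V|$ of a joint.

Indeed, extend $w$ inside $V$ one symbol at a time until it is new. The result is thin, so it occurs in a window and contains a joint.

**Step 2 (Initialization).** Let $p_0$ be the least prime above $3N$. The encoder sends a *seed*, which is a polynomial of degree at most 4 over $\mathbb F_{p_0}$. It also sends $\mathcal N(200)$ verbatim.

**Step 3 (Levels).** Let $\tau_0=2$ and $\tau_{l+1}=\lfloor3\tau_l/2\rfloor$. For each *level* $\tau=\tau_l$ with $100\tau\le N$, in increasing order, the encoder conveys $\mathcal N(150\tau)$ to a decoder that knows $\mathcal N(100\tau)$. At the end the decoder knows $\mathcal N(M)$ for some $M>N$. All factors of that length are new, so it can read off $\mathbf Y$.

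We now describe one level. Put $h=84\tau$.

*Runs.* A word is *periodic* if it has a period at most $\tau$. The theorem of Fine and Wilf [15] says that a word with periods $\pi,\pi'$ and length at least $\pi+\pi'$ has period $\gcd(\pi,\pi')$. It implies:

> **(P)** Two periodic factors that overlap in at least $2\tau$ positions have the same least period, and so does their union.

A *run* is a maximal periodic interval of length at least $3\tau$, possibly infinite. By (P), an interval of length $O(\tau)$ contains $O(1)$ ends of runs. The *type* of a run with least period $\pi$ is the set of its factors of length $\pi$.

*Markers.* A *gram* is a word of length $6\tau$. Both parties number, in lexicographic order, the at most $3N$ grams that are old or lie in $\mathcal N(6\tau)$. The *hash* of such a gram is the value of the seed at its number, read in $\{0,\dots,p_0-1\}$. A *marker* is a word of length $7\tau$ such that its $\tau+1$ grams are numbered and non-periodic, and the first or last of them has minimum hash.

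**Fact 3.** For a uniformly random seed, a fixed word is a marker with probability $O(1/\tau)$.

The standard proof is in Appendix C.

*Cores and sites.* A *core* of a word $z$ is an interval $[i,j]$ of one of two kinds.

- A *marked core* is an inclusion-minimal interval containing two disjoint markers, provided its length is at most $16\tau$. Its *type* is the word $z[i,j]$ and its *label* is 0. Its *left half* is $z[i-h,j]$ and its *right half* is $z[i,j+h]$.
- A *run core* is a run of length $r\in[6\tau,160\tau]$. Its label is $\lfloor r/\pi\rfloor$, where $\pi$ is its least period. Its left half is $z[i-h,i+6\tau-1]$ and its right half is $z[j-6\tau+1,j+h]$.

A *site* is a new word $\hat{\mathbf Y}[i-h,j+h]$, where $[i,j]$ is a core of $\hat{\mathbf Y}$. Equal words count once. A site has length at most $328\tau$, and its halves have length at most $100\tau$.

An *open site* is a new word formed by the $h$ symbols before a run of $\hat{\mathbf Y}$ longer than $160\tau$ and the first $160\tau$ symbols of that run, or symmetrically at the other end of such a run. It has one half, defined as for run cores, and this half determines it.

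**Lemma 2.** Every word of $\mathcal N(150\tau)$ is a factor of a site or an open site.

*Proof:* Fix an occurrence $W$ of the word, and consider its central $16\tau$ symbols.

Suppose they contain no periodic gram. Split them into two blocks of $8\tau$ symbols. In each block, a gram of minimum hash has $\tau$ grams on one side of it, so it begins or ends a marker. Hence there is a marked core among the central symbols, and its extension by $h$ symbols on each side contains $W$.

Otherwise a central gram lies in a run. If this run is a core, its extension again contains $W$. If it is longer than $160\tau$, then $W$ sticks out of it on at most one side. If $W$ does stick out, the word formed at that end contains $W$. If not, $W$ occurs in every $160\tau$ consecutive symbols of the run, and the run has an end because $\hat{\mathbf Y}$ is not periodic.

In each case the containing word is new because $W$ is. ∎

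It therefore suffices to send the sites and open sites. Let there be $d$ sites, $d_\theta$ of them of type $\theta$, and $d'$ open sites.

**Step 3a (Halves).** A word has the *shape* of a left half if it consists of $h$ symbols followed by a marked core, or by a periodic gram whose period does not extend one symbol to the left. Such a word is a *candidate* if it is a new factor of $\hat{\mathbf Y}$, or if it occurs in a window within distance $328\tau$ of a joint. The decoder can list the candidates. By (W), they include the left half of every site and open site.

For each candidate, the encoder sends in unary the number of sites with that left half, and one bit saying whether it is the half of an open site. It does the same for right halves.

Let $\Lambda$ be the sum, over all joints, of one plus the number of marker occurrences in the window within distance $328\tau$ of the joint. Each new candidate is a half of a site or an open site, and there are $O(\Lambda)$ other candidates. So this step costs $O(d+d'+\Lambda)$ bits. It remains to pair left halves with right halves.

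**Step 3b (Points).** A *hint* is a core of a window that lies within distance $328\tau$ of a joint and has both neighbouring symbols inside the window. Its halves are truncated at the ends of the window. The decoder knows all $O(\Lambda)$ hints.

Fix a type with $d_\theta>0$, and call its sites and hints *items*. Consider an item with halves $P,Q$ and core length $r$, and let $\overleftarrow P$ be $P$ reversed. *Order 1* sorts items lexicographically by $(\overleftarrow P,Q,r)$, and *order 2* by $(Q,\overleftarrow P,r)$. The *point* of an item is $(x_1,x_2,\text{label})\in\mathbb Z^3$, where $x_c$ is the number of sites of this type that are at most the item in order $c$.

The point of a site determines the site. The first two coordinates give its halves, by Step 3a. For a run core, the halves give $r$ modulo $\pi$, and the label then gives $r$.

The decoder can sort the hints in both orders. The encoder therefore sends their coordinates by unary differences, using $O(d+\Lambda)$ bits over all types.

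**Step 3c (Spanning trees).** For each type, call the origin and the points of the hints *known*. Use the $\ell_\infty$ distance, contract the known points to one vertex, and compute a minimum spanning tree on this vertex and the points of the sites. Undoing the contraction gives a forest rooted at known points. The encoder sends it in preorder. Numbers of children are written in unary, and the displacement along an edge of length $\ell$ takes $O(1+\log(1+\ell))$ bits.

This completes the algorithm. It runs in time $N^{O(1)}$ and is correct for every seed.

### B. Performance

#### 1) Proof Roadmap

We attach a new factor of $\hat{\mathbf Y}$, called a certificate, to each unit of cost. We then bound how many certificates a set of seams can hit. Lemma 4 does this for windows.

For the spanning trees, the idea is as follows. If a seam continues like many of the other seams that resemble it, then the sites it explains form a few tight clusters of points (Lemma 6). Otherwise the number of seams resembling it drops sharply, and such drops are rare (Lemma 5).

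We do not assume that the seams hit every new factor. Section V depends on this.

#### 2) Proof Details

For $B=1,2,4,\dots$, join points of the same type at distance at most $B$. From each component without a known point choose one site, a *$B$-representative*. Let $c_B$ be their number over all types. By Kruskal's rule, exactly $c_B$ tree edges are longer than $B$. So the level costs
$$O\Big(d+d'+\Lambda+\sum_Bc_B\Big)\text{ bits.}\tag{1}$$

Consider a site of type $\theta$ with core $[i,j]$. A suffix of its left half is *light* if it contains position $i-1$ and at most $B$ sites of type $\theta$ have left halves ending in it. Let $\alpha$ be the shortest light suffix, or the whole half if there is none. Define the prefix $\beta$ of the right half symmetrically. The *$B$-word* of the site is its factor from the start of $\alpha$ to the end of $\beta$. Every occurrence of the $B$-word, in any word, contains a core of the same type and length.

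Write $\nu_\theta(a)$ for the number of sites of type $\theta$ whose left half ends in $a$.

**Lemma 3.**

(a) Let a site have the words $\alpha,\beta$ above. Any item of the same type and core length whose left half ends in $\alpha$ and whose right half begins with $\beta$ is within distance $B$ of the site. Consequently, the $B$-word of a $B$-representative is new.

(b) Let $\nu_\theta(a)>B$. Consider $B$-representatives of type $\theta$ that have a common $\beta$, left halves ending in $a$, and labels within $B$ of each other. There are at most $2\nu_\theta(a)/B$ of them.

*Proof:* (a) If $\alpha$ is light, the items with left half ending in $\alpha$ form an interval of order 1 with at most $B$ sites. If only $\beta$ is light, the same holds for the items with left half equal to $\alpha$ and right half beginning with $\beta$. If neither is light, the item and the site have equal triples. So the first coordinates differ by at most $B$. The same holds for the second coordinates by symmetry, and the labels agree.

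If the $B$-word is old, (W) provides a hint to which this applies. The component of the site then contains a known point.

(b) Suppose two of the representatives have first coordinates within $B$. If $\beta$ is light, their second coordinates are within $B$. Otherwise they have the same right half. Then every site between them in order 2 lies between them in order 1, with the same conclusion. So they lie in one component, which is impossible.

The first coordinates therefore differ pairwise by more than $B$, and they lie among $\nu_\theta(a)$ consecutive integers. There are at most $1+\nu_\theta(a)/B$ of them. ∎

**Definition 3 (Certificates).** The list $\mathcal L$ contains, with multiplicity:

- $\lceil\log N\rceil$ copies of each window sent and of each word of $\mathcal N(200)$;
- for each level, every site and every open site;
- for each level and each $B$, the $B$-word of every $B$-representative.

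The list is non-empty, consists of new factors of $\hat{\mathbf Y}$, and is computable in time $N^{O(1)}$.

**Lemma 4.** Let $w_l=u_l^-u_lu_l^+$, $l=1,2,\dots$, be windows such that no $u_l$ is a factor of an earlier window. Then a seam hits at most five of them.

*Proof:* For each window that the seam hits, fix an occurrence through position 0. We claim that the middle words of these occurrences are disjoint. Suppose $u_{l'}$ overlaps $u_l$, with $l<l'$. Since $u_{l'}$ is not a factor of $w_l$, it sticks out of $w_l$. Its interior then contains the new word $u_l^-$ or $u_l^+$, contradicting thinness.

Suppose three middle words lie to the right of 0, and let $u$ be the rightmost. Then $u^-$ covers all positions from 0 up to $u$, so the leftmost of the three lies in the interior of $u^-$. This again contradicts thinness. Thus at most two middle words lie on each side of 0, and at most one contains 0. ∎

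Now fix a set $\mathcal S$ of seams with $1\le|\mathcal S|\le N$. Let $K=10^4$, and for $\tau=\tau_l$ put $\tau^+=\tau_{l+21}$. Consecutive ratios $\tau_{l+1}/\tau_l$ lie in $[4/3,3/2]$, so $400\tau\le\tau^+\le K\tau/2$. For $s\in\mathcal S$ define
$$f_s(\ell)=\big|\{t\in\mathcal S:\ s[1,\ell]\text{ is a factor of }t[1,2\ell]\}\big|,$$
$$F_s(\ell)=\big|\{t\in\mathcal S:\ s[1,2\ell]\text{ is a factor of }t[-K\ell,K\ell]\}\big|,$$
$$\sigma_s(\tau)=\log\frac{F_s(\tau)}{f_s(\tau^+)}\ \ge0.$$
If $s[1,3\tau]$ has least period $\pi\le\tau$ and $\pi$ is not a period of $s[1,161\tau]$, put $\rho_s(\tau)=\log(\tau/\pi)$. Otherwise put $\rho_s(\tau)=0$. Let $\bar\sigma_s,\bar\rho_s$ be the same quantities after reflecting all seams about 0, and put
$$g_s(\tau)=1+\sigma_s(\tau)+\rho_s(\tau)+\bar\sigma_s(\tau)+\bar\rho_s(\tau).$$
None of these quantities depends on the seed.

**Lemma 5.** Summed over all levels, $\sum_\tau\sum_sg_s(\tau)=O(|\mathcal S|\log N)$.

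*Proof:* We first show that, for all $\ell$ and $T\ge1$, the set $I=\{s:F_s(\ell)>Tf_s(\ell)\}$ satisfies
$$|I|\le(4K+2)|\mathcal S|/T.\tag{2}$$
This is a covering argument of Vitali type. Cover $[-K\ell,K\ell]$ by $2K+1$ disjoint blocks of $\ell$ positions. A *slot* is a pair consisting of a seam and a block. The word $s[1,2\ell]$ starts in at least $F_s(\ell)$ slots.

Draw an arc $s\to t$ if $s[1,\ell]$ is a factor of $t[1,2\ell]$. The out-degree of $s$, including its loop, is $f_s(\ell)$. If $s[1,2\ell]$ and $t[1,2\ell]$ start in a common slot, there is an arc between $s$ and $t$ in at least one direction.

In the subgraph induced on $I$, repeatedly pick a vertex whose current in-degree is at most its current out-degree, and delete it with all its neighbours. Picking $s$ deletes at most $2f_s(\ell)$ vertices. The picked vertices are non-adjacent, so they use disjoint sets of slots. Hence
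$$(2K+1)|\mathcal S|\ \ge\sum_{s\text{ picked}}F_s(\ell)\ \ge\ T|I|/2,$$
which is (2).

Summing (2) over $T=1,2,4,\dots$ gives $\sum_s\log(F_s(\tau)/f_s(\tau))\le O(|\mathcal S|)$ at each of the $O(\log N)$ levels. Also $\sum_\tau\log(f_s(\tau)/f_s(\tau^+))$ telescopes to at most $21\log|\mathcal S|$. Adding the two bounds handles $\sigma$.

For $\rho$, suppose $\rho_s$ is positive at levels $\tau$ and $\tau'\ge\tau^+$, with periods $\pi$ and $\pi'$. If $\pi'\le\tau$, then (P) makes $\pi$ a period of $s[1,3\tau']$, and hence of $s[1,161\tau]$. This is excluded, so $\rho_s(\tau')\le\log(\tau'/\tau)$. The sum of $\rho_s(\tau_l)$ therefore telescopes within each residue class of $l$ modulo 21, and its total is at most $21\log N$. The reflected terms are symmetric. ∎

Let $\lambda_s=\lambda_s(\tau)$ be one plus the number of marker occurrences in $s[-K\tau,K\tau]$.

**Lemma 6.** Fix a level and a seed. Summed over $B$, the number of $B$-representatives whose $B$-word is hit by $\mathcal S$ is $O(d+\sum_s\lambda_sg_s)$.

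*Proof:* Fix $B$. For each such representative, choose a seam $s$ and an occurrence of the $B$-word through position 0. The occurrence contains a core $[i,j]$ of $s$ that corresponds to the core of the site. Call $(s,[i,j])$ the *witness*. Note that $j+h\le328\tau\le\tau^+$.

Given the type, the left half of the witness determines $\alpha$, and its right half determines $\beta$. So by Lemma 3(a), distinct representatives have distinct witnesses. By minimality, distinct marked cores end with distinct marker occurrences. Hence a seam $s$ carries $O(\lambda_s)$ witnesses.

Call a witness *right-handed* if it is a marked core whose last marker lies in $[1,\infty)$, or a run core with $j\ge3\tau$. The end markers of a marked core are disjoint, and a run core has length at least $6\tau$. So every witness is right-handed or satisfies the mirror condition. By symmetry we count only right-handed witnesses.

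Discard the witnesses whose seam has $\sigma_s>\frac14\log B$ or $160\cdot2^{\rho_s}>B$. For a given seam this happens for $O(g_s)$ values of $B$, so the total discarded over all $B$ is $O(\sum_s\lambda_sg_s)$. The other witnesses satisfy
$$F_s(\tau)\le B^{1/4}f_s(\tau^+).\tag{3}$$
We show that there are $O\big((d+\sum_s\lambda_s)B^{-1/4}\big)$ of them. Summing over $B$ then proves the lemma.

*Case 1: run cores with $i\le1$.* The run contains $s[1,3\tau]$ and ends by position $160\tau$. Its label is therefore at most $160\cdot2^{\rho_s}\le B$. The representative is more than $B$ from the origin, so its type $\theta$ has $d_\theta>B$.

Let $E_\theta$ be the set of runs of type $\theta$, in all seams, whose last position lies in $[1,K\tau]$. The *exit* of a run is its last $3\tau$ symbols followed by the next $h$ symbols. The last $3\tau$ symbols of every run in $E_\theta$ contain $s[1,2\tau]$, so $|E_\theta|=O(F_s(\tau))$.

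The exit of the witness is a factor of $s[1,\tau^+]$, so at least $f_s(\tau^+)$ runs of $E_\theta$ have this exit. By (3) they form an $\Omega(B^{-1/4})$ fraction of $E_\theta$. Thus the witnesses of type $\theta$ in this case have $O(B^{1/4})$ distinct exits.

An exit determines the right half, and hence $\beta$. By Lemma 3(b) with $a$ empty, each exit accounts for at most $2d_\theta/B$ representatives. The total in this case is $O(dB^{-3/4})$.

*Case 2: marked cores, and run cores with $i\ge2$.* An *anchor* is a pair $(t,p)$ with $t\in\mathcal S$ and $1\le p\le K\tau$, such that a marker or the first gram of a run ends at position $p$ of $t$. The two alternatives exclude each other. The *sequel* of the anchor is the word from position $p+1$ to the $h$-th symbol after that marker or run; it may be infinite. There are $O(\sum_s\lambda_s)$ anchors.

Let $\mu(a)$ count the anchors at which the word $a$ ends, and let $\mu(a,y)$ count those among them with sequel $y$. Put $\nu(a)=\sum_\theta\nu_\theta(a)$.

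Let $p$ be the last position of the left half of a witness. Then $(s,p)$ is an anchor, and it determines the witness. Put $a=s[1,p]$ and let $y$ be the sequel, so that $ay=s[1,j+h]$. We claim that, for the type $\theta$ of the witness,
$$\nu_\theta(a)>B\qquad\text{and}\qquad\mu(a)\le KB^{1/4}\mu(a,y).\tag{4}$$

If $i\ge2$, then $a$ contains position $i-1$ and is a proper suffix of $\alpha$, so it is not light. If $i\le1$, the core is marked and $a$ is a suffix of it. Then $\nu_\theta(a)=d_\theta$, which exceeds $B$ because the label is 0 and the representative is more than $B$ from the origin. This proves the first inequality.

For the second, note that $a$ ends with a marker, or with the first gram of a run preceded by the symbol that breaks its period. So $a$ is not periodic, and it ends at no more than $K$ anchors of any one seam. It begins with $s[1,2\tau]$, so $\mu(a)\le KF_s(\tau)$. Every occurrence of $s[1,\tau^+]$ in some $t[1,2\tau^+]$ yields an anchor counted by $\mu(a,y)$, so $\mu(a,y)\ge f_s(\tau^+)$. Now (3) gives (4).

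Among the pairs $(a,y)$ that arise in this way, call one *primary* if no pair $(a',y)$ arises with $a'$ a proper suffix of $a$. Assign each witness to the primary pair that has the same sequel and whose first word is a suffix of its own. Distinct primary pairs count disjoint sets of anchors.

Witnesses of one type assigned to $(a,y)$ have the same right half and core length. Their representatives therefore have the same $\beta$ and label, and have left halves ending in $a$. Passing to a suffix can only increase $\nu_\theta$, so Lemma 3(b) applies. Summing over types, the number of witnesses assigned to $(a,y)$ is at most
$$\min\{\mu(a,y),\ 2\nu(a)/B\}.$$

If $\nu(a)\le B^{1/4}\mu(a)$, this is at most $2KB^{-1/2}\mu(a,y)$ by (4). These primary pairs contribute $O(B^{-1/2}\sum_s\lambda_s)$ in total.

For the remaining primary pairs, let $\mathcal M$ be the set of suffix-minimal words among their first words. Every anchor counted by one of these pairs is counted by $\mu(a)$ for some $a\in\mathcal M$. A left half ends in at most one word of $\mathcal M$. So these pairs contribute at most
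$$\sum_{a\in\mathcal M}\mu(a)\ \le\ B^{-1/4}\sum_{a\in\mathcal M}\nu(a)\ \le\ B^{-1/4}d.\qquad∎$$

**Theorem 7.** There is an absolute constant $C\ge1$ with the following property. Fix the reference, $\mathbf Y$, and any set $\mathcal S$ of seams with $1\le|\mathcal S|\le N$. Let $U$ be the number of entries of $\mathcal L$ that no seam of $\mathcal S$ hits. For at least half of the seeds, both the message length and $|\mathcal L|$ are at most $C(|\mathcal S|\log N+U)$.

*Proof:* Let $w$ be the number of windows sent. The windows and the numbers $g_s$ do not depend on the seed. By Fact 3, $\mathbb E\lambda_s=O(1)$ and $\mathbb E\Lambda=O(w)$ at every level. By Lemma 5 and Markov's inequality, at least half of the seeds satisfy both
$$\sum_\tau\sum_s\lambda_sg_s=O(|\mathcal S|\log N)\qquad\text{and}\qquad\sum_\tau\Lambda=O(w\log N).$$
Fix such a seed. By (1) and Definition 3, the message has $O(|\mathcal L|)$ bits. It remains to bound $|\mathcal L|$.

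The seams hit at most $5|\mathcal S|$ windows by Lemma 4, and at most $200|\mathcal S|$ words of length 200. A site or open site hit by $s$ is determined by a core or an end of a run in $s[-328\tau,328\tau]$. So $O(\sum_s\lambda_s)$ of them are hit at each level, and therefore
$$\sum_\tau(d+d')=O(|\mathcal S|\log N+U).$$
By Lemma 6, the number of $B$-words that are hit obeys the same bound. Adding the $U$ entries that are not hit completes the proof. ∎

**Theorem 8 (File update).** For $|\mathbf X|,|\mathbf Y|\le n$ and $2\le q\le n$, there is a deterministic, zero-error, one-way scheme that runs in time $n^{O(1)}$ and sends $O(\min\{\kappa(\mathbf Y|\mathbf X)\log n,\ n\log q\})$ bits. For a $(k,m)$-process with $k\ge1$, this is $O(\Phi)$.

*Proof:* Use the reference $\mathcal O_{\mathbf X}$, with $N$ a fixed power of $n$. The encoder tries all $p_0^5$ seeds and sends the shortest message, or a plain description of $\mathbf Y$ if that is shorter. For an optimal set of seams $U=0$, so Theorem 7 gives the first bound. Fact 1 gives the second. ∎

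## V. Algorithm and Performance: File Synchronization

The client now cannot tell which factors of $\hat{\mathbf Y}$ the data-centre has. The parties therefore build a small common reference, guided by the certificates. Let $N$ be a sufficiently large fixed power of $n$.

### A. Algorithm

We need to find a longest match with $\mathcal O_{\mathbf X}$. Binary search with a full hash at each step would cost $\Theta(\log^2N)$ bits, which is too much.

**Lemma 9.** Suppose the client has a word $A$ of length greater than $2N$, and the data-centre has a reference of size at most $N$. With shared randomness, $O(\log N)$ bits and polynomial time, both learn the shortest new prefix of $A$, except with probability $2N^{-5}$.

*Proof:* Let $v^*$ be the longest old prefix of $A$, and let $D$ be the least power of two above $N$. The parties walk on the tree of dyadic subintervals of $[0,D)$, starting at the root. The data-centre keeps a weight $\omega(v)$, initially 1, for each of the at most $N^2$ old words. A step at the node $[l,r)$ is as follows.

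1. The data-centre computes a weighted median $\hat\ell$ of the lengths $|v|$.
2. For each $e\in\{l,\lfloor(l+r)/2\rfloor,r\}$, the client sends two fresh random parities of the binary encoding of $A[1,e]$. For each $v$ with $|v|\ge e$, the data-centre doubles $\omega(v)$ if $v[1,e]$ has the same parities, and sets it to 0 otherwise.
3. The data-centre announces a move along one edge towards the leaf $\hat\ell$, or no move if the walk is at that leaf.

Consider the effect of a test at $e$ on the ratio $\omega(v)/\omega(v^*)$. If $e\le|v^*|$, then $\omega(v^*)$ doubles. The ratio does not grow, and it halves when $|v|<e$. If $e>|v^*|$, the ratio is unchanged when $|v|<e$. When $|v|\ge e$, the old word $v[1,e]$ differs from the new word $A[1,e]$, so the ratio halves in expectation.

Call a step *wrong* if its move differs from the move towards the leaf $|v^*|$. Whether a step is wrong is determined before its tests. In a wrong step, one of the tested values $e$ separates $\hat\ell$ from $|v^*|$. The ratio then halves in expectation on words that carry at least half of the weight.

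Thus $Z=\sum_v\omega(v)/\omega(v^*)$ never grows in conditional expectation, and in a wrong step its conditional expectation is at most $3Z/4$. Initially $Z\le N^2$, and always $Z\ge1$. So the number $R$ of wrong steps satisfies $\mathbb E(4/3)^R\le N^2$. Except with probability $N^{-5}$, we have $R\le R_0=\lceil7\log_{4/3}N\rceil$.

A wrong step increases the distance to the leaf $|v^*|$ by at most one. Every other step that begins away from this leaf decreases it. So when $R\le R_0$, at most $\log D+2R_0$ steps begin away from the leaf. The parties run $2(\log D+2R_0)+1$ steps and take the most frequent starting node, which gives $|v^*|$.

Finally the client sends $7\lceil\log N\rceil$ random parities of $v^*$ and the next symbol of $A$. The parities identify $v^*$ except with probability $N^{-5}$. ∎

The common reference $\mathcal C$ is initially generated by the single symbols. Phase $t=1,2,\dots$ has three steps.

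**Step 1 (Try to finish).** The client runs the encoder of Section IV with reference $\mathcal C$ and a fresh random seed. It replaces the message by a plain description of $\mathbf Y$ if that is shorter. If the result has at most $t\log N$ bits, the client sends it and the protocol ends.

**Step 2 (Sample).** Otherwise the client draws a uniformly random entry $w$ of $\mathcal L$. It fixes an occurrence of $w$ in $\hat{\mathbf Y}$, starting at position $i$.

**Step 3 (Ask).** Using Lemma 9 three times, the parties find the following factors of $\hat{\mathbf Y}$, each the shortest one outside $\mathcal O_{\mathbf X}$:

- the word $u$ starting at $i$;
- the word $u^+$ starting just after $u$;
- the word $u^-$ ending at $i-1$, found by reading backwards.

Both parties add $u^-uu^+$ to the list that generates $\mathcal C$.

### B. Performance

**Theorem 10 (File synchronization).** For $|\mathbf X|,|\mathbf Y|\le n$ and $2\le q\le n$, this shared-randomness protocol runs in time $n^{O(1)}$, errs with probability at most $1/n$, and exchanges an expected $O(\min\{\kappa(\mathbf Y|\mathbf X)\log n,\ n\log q\})$ bits. For a $(k,m)$-process with $k\ge1$, this is $O(\Phi)$.

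*Proof:* An execution with $t$ phases uses $O(t\log N)$ bits. The plain description forces the protocol to end within $O(n\log q/\log N)=O(n)$ phases. So it always uses $O(n\log q)$ bits, and $\mathcal C$ has size $O(n^2)\le N$.

The probability that some call to Lemma 9 fails is $O(nN^{-5})\le1/n$, and this event contributes $O(1)$ to the expected communication. We may therefore analyse the protocol with error-free calls. Its output is then correct.

Let $\mathcal S$ be a set of $\kappa=\kappa(\mathbf Y|\mathbf X)$ seams as in Definition 2. Call a phase *productive* if no seam of $\mathcal S$ hits its sampled word $w$.

*There are at most $5\kappa$ productive phases.* In such a phase $w\in\mathcal O_{\mathbf X}$, so $w$ is a prefix of $u$. But $w$ is a certificate, so $w\notin\mathcal C$. Hence $u$ is not a factor of any word added earlier. The words added in productive phases are thus windows with respect to $\mathcal O_{\mathbf X}$ that satisfy the hypothesis of Lemma 4. Each is a factor of $\hat{\mathbf Y}$ outside $\mathcal O_{\mathbf X}$, so each is hit by $\mathcal S$. Lemma 4 gives the claim.

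*Late phases make progress.* Let $t\ge2C\kappa$, and condition on the past. With probability at least $1/2$, the seed satisfies the conclusion of Theorem 7 for $\mathcal C$ and $\mathcal S$. For such a seed there are two possibilities.

- If $U\le\kappa\log N$, the message has at most $2C\kappa\log N$ bits, and the protocol ends.
- If $U>\kappa\log N$, then $|\mathcal L|\le2CU$. Unless the protocol ends, the phase is productive with probability at least $1/(2C)$.

So each such phase is final or productive with conditional probability at least $1/(4C)$. The expected number of phases is at most $2C\kappa+4C(5\kappa+1)=O(\kappa)$. Fact 1 gives the last statement. ∎

*Remark:* We do not know whether a client without $\mathbf X$ can achieve $O(\Phi)$ bits in polynomial time with a single message.

## Appendix A: Proof of Fact 1

Every version after $\mathbf X$ is a concatenation of at most four pieces. Each piece is a typed word, or a factor of an earlier version, possibly reversed or repeated. Cut typed words further into pieces of length at most $b=\lfloor\log_qn\rfloor$. These pieces are old. Regard $\mathbf X$ itself as one piece.

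For every version $\mathbf Z$, take as seams the copies of $\hat{\mathbf Z}$ centred at:

- the two blanks adjacent to $\mathbf Z$;
- the last symbol of each piece;
- the last symbol of the first copy in a repeated piece.

Add the reflections of all these seams. The total is $O(k+m/b)$.

A factor of $\hat{\mathbf Z}$ that is not hit contains no blank and lies within one piece. In a repeated piece it has an occurrence starting in the first copy, so it lies within that copy. Hence it is old, or it is a factor or a reversed factor of an earlier version. The old words and the hit words are both closed under reversal. By induction, every factor of every padded version is old or hit. Since $q\le n$, we have $b\ge\frac12\log_qn$, and the bound follows. ∎

## Appendix B: Proof of Fact 2

Use symbols $0_c,1_c$ for $0\le c<J$, and let $\mathrm{rev}(c)$ reverse the $L$ binary digits of $c$. For $0\le t\le J$, let $V_t$ be the word of length $J$ whose symbol in column $c$ is $1_c$ if $\mathrm{rev}(c)<t$ and $0_c$ otherwise.

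Let $\mathbf X=V_0$. Let $\mathbf Y$ be $V_0V_J$ followed by the other $V_t$, in non-increasing order of the power of two dividing $t$. To create $\mathbf Y$, for $t=1,\dots,J$ paste $V_{t-1}$ at the right place, delete one symbol and type one.

Let $0<t<J$ be an odd multiple of $2^a$. Every earlier $V_{t'}$ has $|t'-t|\ge2^a$. Any $J/2^a$ consecutive columns include one with $\mathrm{rev}(c)\in[t-2^a,t)$ and one with $\mathrm{rev}(c)\in[t,t+2^a)$. So $V_t$ splits into $2^a$ blocks, none of which occurs earlier. Each block must contain the end of a phrase. For each $a<L$ there are $J/2^{a+1}$ such values of $t$, which gives $JL/2$ phrases. ∎

## Appendix C: Proof of Fact 3

We may assume that the grams of the word are numbered and non-periodic. They are then distinct, because equal grams at distance at most $\tau$ are periodic. Their hashes are therefore uniform and 5-wise independent.

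Condition on the first gram having hash $v$. Let $Z$ count the other $\tau$ grams with smaller hash, so that $Z$ has mean $\xi=\tau v/p_0$. By 4-wise independence, $\mathbb E(Z-\xi)^4\le\xi+3\xi^2$. Hence $\Pr(Z=0)\le4/\xi^2$ when $\xi\ge1$. Averaging over $v$, and using $p_0\ge\tau$, gives $O(1/\tau)$. The same holds for the last gram. ∎
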